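# The Sample Complexity of Predict-Then-Optimize Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear cost model can induce good decisions without representing the conditional mean cost. We determine how much data is needed to exploit this. Suppose there are $p$ features, $d$ decision variables and at most $N$ vertices, and the conditional mean lies within distance $\delta$ of the linear model. From $n$ samples, the minimax excess risk over the best linear policy has order

$$\min\Big\{1,\ \ \delta+\sqrt{p/n},\ \ \sqrt{pd\log N/n}\Big\}.$$

The lower bound applies to every learner. Thus, in the worst case, regression is optimal until $n\asymp pd\log N/\delta^2$, and decision-focused training is optimal afterwards. Over general convex sets the second regime never begins. We construct a convex body in $\mathbb R^3$ on which linear policies are not learnable, contradicting a published generalization bound.

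The factor $\log N$ also arises in standard problems. Minimum-cost flow needs $\Theta(pd^2/\varepsilon^2)$ samples for excess risk $\varepsilon$, and knapsack needs almost as many when features are numerous and real-valued. In contrast, nearly linear dependence on $pd$ suffices for acyclic shortest paths, for matroids, and for every 0/1 problem with bounded-precision features.

## 1 Introduction

In predict-then-optimize learning, a model maps features to a cost report and a solver maps the report to a decision. The Smart Predict-then-Optimize (SPO) loss scores the report by the regret of that decision (Elmachtoub and Grigas, 2022). Xu et al. (2026) characterize when its convex surrogate SPO+ identifies the conditional mean cost, and they emphasize that good decisions demand less than identification. Their analysis is at the population level, over a class containing the conditional mean.

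The difference between the two goals matters most when the class does not contain the mean. Identification is then impossible, but one may still hope to match the best decisions the class can produce. This is the main argument for decision-focused training, and its force depends on the sample size required.

For a linear model with $pd$ parameters and a polytope with $N$ vertices, $O(pd\log N/\varepsilon^2)$ samples suffice (El Balghiti et al., 2023; Hu et al., 2022). The known lower bound does not exceed order $pd/\varepsilon^2$. Since $\log N$ is often of order $d$, the gap is polynomial. This paper asks: how many samples does it take to match the best linear policy, and when does doing so improve on estimating the mean?

The answer depends on an effect that identification does not control. A tiny change in the report can move the optimizer a long way along a nearly optimal face. The motion costs almost nothing under the report, but it can cost a great deal under the true mean. The solver can therefore read many binary digits from each real parameter, and each digit needs its own data.

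There are four contributions.

- **The minimax rate.** Theorem 5.1 determines the excess risk up to universal constants, jointly in $n,p,d,N$ and $\delta$. It locates the transition between regression and decision-focused training.
- **An unlearnable convex problem.** Theorem 4.1 uses three decision variables, one uniform feature with an intercept, and noiseless costs. It refutes the bound for general convex sets in El Balghiti et al. (2023).
- **Bounds without the vertex count.** Theorems 6.1 and 6.2 replace $\log N$ by the numerical precision of the problem, or by a measure of the parallel complexity of its solver.
- **Lower bounds for standard problems.** Theorems 7.1 and 7.2 show that quadratic or nearly quadratic dependence on $d$ is necessary for network flow and knapsack.

The table gives $\varepsilon^2$ times the worst-case sample size in each family, for $p\ge5$.

| Feasible sets | Features | Sample size $\times\,\varepsilon^2$ |
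|---|---|---|
| Compact convex sets, $d\ge3$ | real | $\infty$ |
| Polytopes with at most $N$ vertices, $N\ge d\ge3$ | real | $\Theta(pd\log N)$ |
| Minimum-cost flow | real, or integers at most $d$ | $\Theta(pd^2)$ |
| Knapsack, $p\ge d^{\kappa(\eta)}$ | real | $\Omega(pd^{2-\eta})$ and $O(pd^2)$ |
| All 0/1 problems | $b$-bit | $O(pd\,(b+\log pd))$ |
| Acyclic shortest paths | real | $\Omega(pd\log d)$ and $O(pd\log^2d)$ |
| Matroid bases | real | $\Theta(pd\log d)$ |

## 2 Related work

**Generalization under the SPO loss.** El Balghiti et al. (2023) bound the generalization error on polytopes through the Natarajan dimension, which is at most $pd$ for linear models. Hu et al. (2022) remove a factor $\sqrt{\log n}$. They also prove a lower bound in terms of the Natarajan dimension and the separation between vertices, with no factor $\log N$. Ye et al. (2026) study reducing $d$ to a decision-relevant dimension. In realizable linear multiclass classification, Daniely and Shalev-Shwartz (2014) show that empirical risk minimization can pay a logarithm of the number of labels, which a better learner avoids. We show that no learner avoids it under the SPO loss.

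**Identification and misspecification.** Liu and Grigas (2021) and Xu et al. (2026) study calibration and identification for SPO+. Hu et al. (2022) show that regression can converge faster than decision-focused training in well-specified models. Elmachtoub et al. (2025) compare the two procedures as misspecification varies in regular parametric problems. Theorem 5.1 compares all learners and tracks the dimensions.

**Sources of the techniques.** Bit extraction and layer-by-layer counting come from the VC theory of neural networks (Bartlett et al., 1998, 2019). A fixed nonlinearity can produce infinite VC dimension (Sontag, 1992). The contrast between flows and paths echoes their parametric complexity (Carstensen, 1983; Gusfield, 1980), which Mulmuley (1999) connects to parallel computation. Pachter and Sturmfels (2004) count optimal solutions through lattice polytopes. The estimator in Proposition 5.3 is that of Vovk (2001) and Azoury and Warmuth (2001), analyzed by leaving one observation out as in Forster and Warmuth (2002).

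## 3 Problem Setup and Minimax Notions

Let $S\subset\mathbb R^d$ be nonempty, compact and convex. Write

$$z^*(u)=\min_{w\in S}u^\top w,\qquad W^*(u)=\arg\min_{w\in S}u^\top w,\qquad \omega_S(u)=\max_{w,w'\in S}u^\top(w-w').$$

The oracle $w^*(u)$ returns the lexicographically smallest point of $W^*(u)$. Our lower bounds hold for every oracle.

A law $P$ governs features $X\in\mathbb R^p$ and costs $C\in\mathbb R^d$, with $\mu(x)=\mathbb E[C\mid X=x]$. A policy $\pi:\mathbb R^p\to S$ has risk $R(\pi)=\mathbb E[C^\top\pi(X)-z^*(C)]$. The *linear policies* are $\pi_B(x)=w^*(Bx)$ for $B\in\mathbb R^{d\times p}$.

A learner knows $S$, observes $n$ independent pairs $(X_i,C_i)$, and returns a policy $\hat\pi$. It may be randomized, and $\hat\pi$ need not be linear. For a class of laws $\mathcal P$, define

$$\mathfrak M_n(S,\mathcal P)=\inf_{\hat\pi}\sup_{P\in\mathcal P}\Big(\mathbb E R(\hat\pi)-\inf_BR(\pi_B)\Big).$$

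We use two classes.

1. **Bounded misspecification.** The class $\mathcal P_\delta$ contains the laws with $\|C\|_2\le1$ and $\inf_B\mathbb E\|\mu(X)-BX\|_2^2\le\delta^2$. It is paired with sets $S$ in the Euclidean unit ball. For $\delta=1$ the second condition is automatic.
2. **Bounded loss.** The class $\mathcal P_S$ contains the laws with $\omega_S(C)\le1$. The *sample complexity* $n_p(S,\varepsilon)$ is the least $n$ with $\mathfrak M_n(S,\mathcal P_S)\le\varepsilon$.

Throughout, $0<\varepsilon\le1/10$ and $[m]=\{1,\dots,m\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $\operatorname{bit}_i(\theta)$ for the $i$th least significant binary digit of an integer $\theta\ge0$.

**Definition 3.1 (Shattering).** Suppose $0\le w_j\le1$ on $S$. Then $S$ *shatters* disjoint nonempty Borel sets $\mathcal X_1,\dots,\mathcal X_m\subset\mathbb R^p$ along coordinate $j$ if, for every $\sigma\in\{0,1\}^m$, some $B$ satisfies

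$$w_j=\sigma_i\qquad\text{for all }i\in[m],\ x\in\mathcal X_i,\ w\in W^*(Bx).$$

The sets $\mathcal X_i$ will usually be single points. Two standard reductions, proved in Appendix A, turn the statistical questions into geometric ones.

**Lemma 3.2 (Shattering gives lower bounds).** Suppose $S$ shatters $m$ sets along coordinate $j$, and fix a feature law giving each mass $1/m$. For $\gamma\in[0,1]$, let $P_\sigma$ have $C\in\{\pm e_j\}$ and $\mu=\gamma(1-2\sigma_i)e_j$ on $\mathcal X_i$. Under each $P_\sigma$, a linear policy is optimal among all policies. For every learner, some $P_\sigma$ gives expected excess risk at least

- $\gamma/4$, if $\gamma\le\min\{1/2,\sqrt{m/(8n)}\}$;
- $(1-n/m)/2$, if $\gamma=1$.

In particular, $n_p(S,\varepsilon)\ge m/(200\varepsilon^2)$.

**Lemma 3.3 (Counting gives upper bounds).** Let $S$ be a polytope and $\mathcal X\subset\mathbb R^p$. Let $\Gamma(n)$ be the maximum, over $x_1,\dots,x_n\in\mathcal X$, of the number of sequences $(\pi_B(x_i))_{i\le n}$ as $B$ varies. Suppose $V\ge1$ and $\Gamma(n)<2^n$ for all $n>V$. Then empirical SPO risk minimization has expected excess risk $\lesssim\sqrt{V/n}$ for every law in $\mathcal P_S$ with features in $\mathcal X$.

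## 4 Convexity Does Not Ensure Learnability

**Theorem 4.1 (An unlearnable convex body).** There is a compact convex set $S_\infty\subset[0,1]^3$ with the following properties when $X=(1,U)$ and $U$ is uniform on $[0,1]$.

1. For every $n$ and every learner, the supremum of the expected excess risk is at least $1/2$. This holds over laws in which $C\in\{\pm e_3\}$ is a function of $X$ and some linear policy has zero risk.
2. For the single law with $C\equiv e_3$ and every $n$, almost surely $\sup_B\big(R(\pi_B)-\widehat R_n(\pi_B)\big)=1$, where $\widehat R_n$ is the empirical risk.

*Proof.* Every $\tau\in(0,1)$ has a unique representation

$$\tau=2^{-m}+4^{-m}(\theta+t),\qquad m\ge1,\quad\theta\in\{0,\dots,2^m-1\},\quad t\in[0,1).$$

Put $s(\tau)=\operatorname{bit}_{\lfloor mt\rfloor+1}(\theta)$. Let $G$ be the closure of $\{(\tau,\tau^2,s(\tau)):0<\tau<1\}$, and let $S_\infty=\operatorname{conv}G$.

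Fix $m$ and $\theta$. The report $(-2\tau,1,0)$ is linear in $(1,t)$. Its value at a point of $G$ with first coordinate $\tau'$ is $(\tau'-\tau)^2-\tau^2$. If $mt$ is not an integer, then $s$ is constant near $\tau$, so the unique minimizer is $(\tau,\tau^2,s(\tau))$. Hence $S_\infty$ shatters the $m$ sets

$$\mathcal X_i=\{(1,t):i-1<mt<i\},\qquad i\in[m],$$

along its third coordinate. Part 1 follows from Lemma 3.2 as $m\to\infty$.

For part 2, let $\operatorname{bit}_i(\theta)=0$ exactly when the sample meets $\mathcal X_i$. The empirical risk is then zero and the risk is at least $1-n/m$. Again let $m\to\infty$. ∎

El Balghiti et al. (2023, Corollary 3 in the arXiv version) state a uniform generalization bound of order $d\sqrt{p\log n/n}$ for linear policies on any fixed compact convex set. Part 2 shows that this statement is false. Its derivation rounds decisions to a finite grid, and in our example the rounded class has infinite Natarajan dimension once the grid is fine enough. The example does not affect their bound for polytopes.

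## 5 The Minimax Rate under Misspecification

Let $\mathcal S_{d,N}$ be the family of polytopes in the unit ball of $\mathbb R^d$ with at most $N$ vertices. Let $\mathcal S_{d,\infty}$ contain all compact convex subsets of that ball.

**Theorem 5.1 (Minimax excess risk).** For all $d\ge3$, $p\ge5$, $d\le N\le\infty$, $\delta\in[0,1]$ and $n\ge1$,

$$\sup_{S\in\mathcal S_{d,N}}\mathfrak M_n(S,\mathcal P_\delta)\ \asymp\ \min\Big\{1,\ \ \delta+\sqrt{\frac pn},\ \ \sqrt{\frac{pd\log N}{n}}\Big\}.$$

One set $S$, depending only on $d$ and $N$, gives the lower bound. The upper bound is attained without knowing $\delta$. If $N\ge d^2$, the result holds for every $p\ge2$.

The theorem rests on two propositions.

**Proposition 5.2 (Each parameter stores $\log N$ bits).** Let $3\le d\le N<\infty$. Some polytope in $\mathbb R^d$ with at most $N$ vertices shatters $\gtrsim pd\log N$ points along its last coordinate, for every $p\ge5$. If $N\ge d^2$, this holds for every $p\ge2$.

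*Proof idea.* Minimizing a linear function over integer points of a parabola rounds a real number to an integer. One extra coordinate of each vertex can display a chosen digit of that integer. We use $d-2$ parabolas, and one feature selects both the parabola and the digit. The other features select a column of $B$. Appendix B gives the construction.

**Proposition 5.3 (Estimating the mean).** There is an estimator $\hat c$, depending on neither $S$ nor $\delta$, such that every law in $\mathcal P_\delta$ satisfies

$$\big(\mathbb E\|\hat c(X)-\mu(X)\|_2^2\big)^{1/2}\le\delta+2\sqrt{p/n}.$$

For $n\lesssim pd\log N/\delta^2$, a regression that ignores the optimization problem is therefore minimax optimal. For larger $n$, empirical SPO minimization is optimal. For $N=\infty$, regression is optimal at every sample size.

The term $\delta$ is a real cost of least squares. Take $S=[-1,1]$ and $X$ uniform on $\{1,3\}$, with $C=\delta$ at $X=1$ and $C=-\delta/2$ at $X=3$. The population slope is negative while $\mathbb EC=\delta/4>0$, so the limiting excess risk is $\delta/2$.

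**Remark 5.4 (Known and new parts).** The upper bound $\sqrt{pd\log N/n}$ is due to Hu et al. (2022), and Proposition 5.3 uses standard arguments. The new part is the matching lower bound.

**Remark 5.5 (Population identification does not help).** The first bound of Lemma 3.2 also holds when $C\mid X$ is Gaussian with mean $\mu(X)$ and identity covariance. These laws are centrally symmetric and have full support. By Xu et al. (2026), SPO+ identifies their effective conditional mean over all measurable predictors. The factor $\log N$ persists under those identification hypotheses.

## 6 Precision, Parallelism, and Near-Linear Sample Size

Reading many digits from a parameter requires both large numbers and a sequential solver. Removing either one removes the factor $\log N$.

**Theorem 6.1 (Bounded precision).** Suppose the vertices of $S$ lie in $\mathbb Z^d\cap[-K,K]^d$ and the features lie in $\mathbb Z^p\cap[-M,M]^p$, where $K,M\ge1$. For every such law in $\mathcal P_S$, empirical SPO minimization over all real matrices $B$ has expected excess risk

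$$\lesssim\sqrt{\frac{pd\log(2pdKM)}{n}}.$$

*Proof idea.* The entire sequence of decisions $w_i=\pi_B(x_i)$ is determined by the single integer matrix $\sum_iw_ix_i^\top$. See Appendix C.

With $K=1$, this covers every 0/1 problem, including assignment, knapsack and the traveling salesman problem. Rescaling covers fixed-point features. No margin or bound on $B$ is assumed.

For real features we use the solver instead. A *$(T,Q)$-procedure* computes $w^*(u)$ in $T$ rounds. In each round it learns the signs, in $\{-,0,+\}$, of at most $Q$ linear forms in $u$. The forms may depend on earlier answers, and the output depends only on the answers.

**Theorem 6.2 (Few adaptive rounds).** If the oracle of a polytope $S$ has a $(T,Q)$-procedure, then $n_p(S,\varepsilon)\lesssim pdT\log(2TQ)/\varepsilon^2$.

**Corollary 6.3 (Paths and matroids).** Let $d\ge3$. For shortest paths in a directed acyclic graph with $d$ arcs, $n_p(S,\varepsilon)\lesssim pd\log^2d/\varepsilon^2$. For matroid bases, including top-$k$ selection and spanning trees, $n_p(S,\varepsilon)\lesssim pd\log d/\varepsilon^2$. For $p\ge5$, both families contain a set with $n_p(S,\varepsilon)\gtrsim pd\log d/\varepsilon^2$.

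## 7 Network Flow and Knapsack Approach the Worst Case

The polytopes in this section have at most $2^d$ vertices, so $n_p(S,\varepsilon)\lesssim pd^2/\varepsilon^2$.

**Theorem 7.1 (Minimum-cost flow).** Let $d\ge13$ and $p\ge3$, and let $b$ be an integer with $1\le b\le d/13$. There is an acyclic uncapacitated network with $d$ arcs, integer supplies and demands, and total supply at most $16^bd$, whose flow polytope satisfies

$$n_p(S,\varepsilon)\gtrsim pdb/\varepsilon^2.$$

The bound uses only features in $\{0,\dots,d\}^p$. In particular, the worst-case sample complexity of minimum-cost flow is $\Theta(pd^2/\varepsilon^2)$.

*Proof idea.* Geometrically decreasing supplies and demands make the optimal node potentials evaluate a circuit of minimum and maximum gates. Such a circuit can select one parameter and extract any of its $b$ digits. See Appendix D.

Thus Theorem 6.1 is also tight when $b\ge\log(pd)$.

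Knapsack needs a different idea. A 0/1 variable switches only once as its own cost varies, so digits cannot be read from a single cost coordinate. One might therefore expect Theorem 6.1 to extend to real features. It does not.

**Theorem 7.2 (Knapsack).** For every $\eta>0$ there are $\kappa$ and $d_0$ such that, for each $d\ge d_0$, some knapsack polytope

$$S=\operatorname{conv}\{w\in\{0,1\}^d:v^\top w\le\beta\},\qquad v\in\mathbb Z_{\ge0}^d,$$

satisfies $n_p(S,\varepsilon)\gtrsim pd^{2-\eta}/\varepsilon^2$ for all $p\ge d^\kappa$.

*Proof idea.* We superpose about $pd^{1-\eta}$ long integers in $B$, each at its own scale. To read one, a feature vector on the right and a small integer matrix on the left cancel everything stored at larger scales. What remains is the chosen integer times a vector with distinct subset sums, which a 0/1 program can decode. We build a constant-size system with this cancellation property by rational interpolation, and then take tensor powers. See Appendix E.

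## 8 Discussion, limitations, and conclusion

Estimating the mean up to its approximation error takes order $p/\varepsilon^2$ samples. Matching the best linear decisions can take $d\log N$ times as many, and on a general convex set it can be impossible. The number of model parameters does not determine the cost of decision-focused learning: shortest paths and minimum-cost flows have the same parameter count but differ by a factor of almost $d$.

These are worst-case statements. The hard laws have non-singleton optimal faces, and margin conditions can give faster rates. The superlinear examples use very large numbers, as Theorem 6.1 shows they must. The upper bounds for empirical SPO minimization are statistical and do not supply an efficient algorithm. We do not determine the rate for assignment with real features, the rate for knapsack with few real features, or the last logarithmic factor for shortest paths.

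## A Proofs of the Two Reductions

*Proof of Lemma 3.2.* This is Assouad's argument. Under $P_\sigma$, the matrix supplied by Definition 3.1 gives an optimal decision at almost every feature value. Let $L_i\in[0,1]$ be the average of the $j$th coordinate of $\hat\pi$ over $\mathcal X_i$. The excess risk equals

$$\frac\gamma m\sum_{i=1}^m|L_i-\sigma_i|.$$

Suppose $\sigma$ and $\sigma'$ differ only at $i$, with $\sigma_i=0$. Then

$$\mathbb E_\sigma L_i+\mathbb E_{\sigma'}(1-L_i)\ge1-\operatorname{TV}(P_\sigma^n,P_{\sigma'}^n).$$

If all these distances are at most $\tau$, averaging over $\sigma$ gives expected excess risk at least $\gamma(1-\tau)/2$. For $\gamma\le1/2$,

$$\operatorname{KL}(P_\sigma^n\|P_{\sigma'}^n)=\frac nm\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4n\gamma^2}{m}.$$

Pinsker's inequality allows $\tau=1/2$ when $\gamma^2\le m/(8n)$. For $\gamma=1$, the samples can be coupled to agree unless they meet $\mathcal X_i$, so $\tau=n/m$ works. Taking $\gamma=5\varepsilon$ gives the last claim. ∎

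For the Gaussian laws of Remark 5.5 the divergence is $2n\gamma^2/m$, and the same proof applies.

*Proof of Lemma 3.3.* The losses $(x,c)\mapsto c^\top\pi_B(x)-z^*(c)$ take values in $[0,1]$. Pseudo-shattering $n$ examples requires $2^n$ distinct decision sequences, so their pseudo-dimension is at most $V$.

For a $[0,1]$-valued class of pseudo-dimension at most $V$, the expected supremum of the absolute difference between empirical and true means is $\lesssim\sqrt{V/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The excess risk of an empirical minimizer is at most twice this supremum. The class is semialgebraic, so the supremum and a minimizer can be taken measurable. ∎

## B Proofs for the Minimax Rate

*Proof of Proposition 5.2.* **Case $N\ge d^2$.** Set $h=d-2$ and $b=\lfloor\frac12\log_2(N/h)\rfloor$. Since $N/h\ge\max\{8,\sqrt N\}$, we have $b\ge\max\{1,\frac18\log_2N\}$. Put $A=hb$, $K=2^b$ and $L=5AK$. Fix a bijection $\alpha\mapsto(j(\alpha),i(\alpha))$ from $[A]$ to $[h]\times[b]$.

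Let $S\subset\mathbb R^h\times\mathbb R\times\mathbb R$ be the convex hull of the points

$$v_{\alpha,r}=\Big((L\alpha+r)\,e_{j(\alpha)},\ \ (L\alpha+r)^2,\ \ \operatorname{bit}_{i(\alpha)}(r)\Big),\qquad\alpha\in[A],\quad r\in\{0,\dots,K-1\}.$$

There are $hb2^b\le h4^b\le N$ of them.

Consider the $(p-1)hb$ features $x_{l,\alpha}=(e_l,\alpha)\in\mathbb R^{p-1}\times\mathbb R$. Given labels $\sigma_{l,\alpha}$, choose integers $0\le\theta_{l,j}<K$ with $\operatorname{bit}_{i(\alpha)}(\theta_{l,j(\alpha)})=\sigma_{l,\alpha}$. There is a matrix $B$ with

$$Bx_{l,\alpha}=\Big(\big(-2\theta_{l,j}-2L\alpha\big)_{j\in[h]},\ 1,\ 0\Big).$$

Writing $\theta=\theta_{l,j(\alpha')}$ and completing the square gives

$$(Bx_{l,\alpha})^\top v_{\alpha',r}+L^2\alpha^2=\big(L(\alpha'-\alpha)+r-\theta\big)^2-\theta^2-2L\alpha\theta.$$

For $\alpha'=\alpha$, the right side is uniquely minimized at $r=\theta$, where it is nonpositive. For $\alpha'\ne\alpha$, it is at least

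$$(L-K)^2-K^2-2LAK=L(L-2K-2AK)>0.$$

The unique optimizer therefore has last coordinate $\sigma_{l,\alpha}$.

**Case $d\le N<d^2$.** We use Theorem 1 of Csikós et al. (2018): for $q\ge4$ and $k\ge2$, unions of $k$ halfspaces in $\mathbb R^q$ have VC dimension $\gtrsim qk\log k$. Take $q=p-1$ and $k=d-1$, and append a constant feature to the points $z$ of a shattered set.

Given labels, choose affine functions $f_1,\dots,f_{d-1}$, nonzero at these points, such that $\max_jf_j(z)>0$ exactly when the label of $z$ is $0$. On the simplex $\operatorname{conv}\{e_1,\dots,e_d\}$, use the report $(-f_1(z),\dots,-f_{d-1}(z),0)$. Every optimizer has last coordinate equal to the label. This shatters $\gtrsim pd\log d\asymp pd\log N$ points. ∎

*Proof of Proposition 5.3.* Let $X_0$ be the test feature. Let $H$ be the orthogonal projector in $\mathbb R^{n+1}$ onto the column space of the matrix with rows $X_0,\dots,X_n$. Define

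$$\hat c(X_0)=\sum_{i=1}^nH_{0i}C_i.$$

Let $\mathbf C$ and $\boldsymbol\mu$ have rows $C_i$ and $\mu(X_i)$ for $0\le i\le n$, and let $H_{\rm diag}$ be the diagonal part of $H$. By exchangeability, $(n+1)\,\mathbb E\|\hat c(X_0)-\mu(X_0)\|_2^2$ is the expected squared Frobenius norm of

$$(H-H_{\rm diag})\mathbf C-\boldsymbol\mu=H(\mathbf C-\boldsymbol\mu)-(I-H)\boldsymbol\mu-H_{\rm diag}\mathbf C.$$

We bound the three terms on the right.

- Given the features, the rows of $\mathbf C-\boldsymbol\mu$ are independent and centered, with second moments at most $1$. The first term thus has expected squared norm at most $\operatorname{tr}H\le p$.
- The second has squared norm at most $\sum_i\|\mu(X_i)-BX_i\|_2^2$ for every $B$. Its expectation is at most $(n+1)\delta^2$.
- The third has squared norm at most $\sum_iH_{ii}^2\le p$.

The triangle inequality in $L^2$ completes the proof. ∎

*Proof of Theorem 5.1.* **Upper bound.** Every risk lies in $[0,2]$. Optimality of $w^*(\hat c)$ gives

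$$\mu^\top\big(w^*(\hat c)-w^*(\mu)\big)\le(\mu-\hat c)^\top\big(w^*(\hat c)-w^*(\mu)\big)\le2\|\hat c-\mu\|_2.$$

Proposition 5.3 then gives the second term in the minimum. For finite $N$, comparing all pairs of vertices is a $(1,N^2)$-procedure. The counting bound for Theorem 6.2 in Appendix C, with Lemma 3.3 applied to $C/2$, gives the third term.

To adapt to $\delta$, train both policies on half the sample and select the better one on the other half. Selection adds $O(n^{-1/2})$.

**Lower bound.** Take the set from Proposition 5.2. For $N=\infty$, take $S_\infty$ padded with leading zero coordinates. Shrink its first $d-1$ coordinates by a positive factor and subtract $1/2$ from the last, so that it lies in the unit ball. The scaling is absorbed into $B$, and translation does not change regrets. Hence Lemma 3.2 still applies, with $m\gtrsim pd\log N$. For $N=\infty$ it applies with every $m$.

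Choose $\gamma=\min\{\delta,1/2,\sqrt{m/(8n)}\}$. The laws $P_\sigma$ belong to $\mathcal P_\delta$, as $B=0$ shows. Thus

$$\mathfrak M_n(S,\mathcal P_\delta)\gtrsim\min\big\{\delta,\sqrt{pd\log N/n}\big\}.$$

The same set shatters $e_1,\dots,e_p$, using $Be_i=(1-2\sigma_i)e_d$. On these features every mean is linear, so the corresponding laws belong to $\mathcal P_0$. This gives $\mathfrak M_n(S,\mathcal P_\delta)\gtrsim\min\{1,\sqrt{p/n}\}$. Use the first bound when $\delta\ge\sqrt{p/n}$ and the second otherwise. ∎

## C Proofs for Precision and Parallelism

Write $W=pd$. We use the inequality $y\le2^{y/2}$ for $y\ge4$.

*Proof of Theorem 6.1.* Let $w_i=\pi_B(x_i)$ and $w_i'=\pi_{B'}(x_i)$, and suppose $\sum_iw_ix_i^\top=\sum_iw_i'x_i^\top$. Taking the inner product with $B$ gives

$$\sum_i(Bx_i)^\top(w_i'-w_i)=0.$$

Every summand is nonnegative, so each $w_i'$ lies in $W^*(Bx_i)$. Hence $w_i\le_{\rm lex}w_i'$. Exchanging $B$ and $B'$ gives $w_i=w_i'$.

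The sum is an integer matrix with entries in $[-nKM,nKM]$, so $\Gamma(n)\le(3nKM)^W$. If $\Gamma(n)\ge2^n$ and $n=yW$, then $2^y\le3yWKM$. This forces $y\le2\log_2(4WKM)$. Apply Lemma 3.3. ∎

*Proof of Theorem 6.2.* A list of $k\ge W$ linear forms on $\mathbb R^W$ has at most $\sum_{j\le W}2^j\binom kj\le(2ek/W)^W$ sign vectors.

Run the procedure on $Bx_1,\dots,Bx_n$ simultaneously, where $n\ge W$. Once the earlier answers are fixed, a round asks about at most $nQ$ fixed linear forms in $B$. Hence

$$\Gamma(n)\le(2enQ/W)^{WT}.$$

If $\Gamma(n)\ge2^n$ and $n=yWT$, then $2^y\le6TQy$. This forces $y\le2\log_2(6TQ)$. Apply Lemma 3.3. ∎

*Proof of Corollary 6.3.* Order paths first by cost and then by the lexicographic order of their incidence vectors. This order is preserved by adding a common vector.

Let $\Pi_r(s,t)$ be the best path from $s$ to $t$ with at most $2^r$ arcs, when one exists, allowing empty paths. In an acyclic graph, concatenations of paths are paths. Thus $\Pi_{r+1}(s,t)$ is the best concatenation of $\Pi_r(s,z)$ and $\Pi_r(z,t)$ over nodes $z$. Each level takes one round of $O(d^4)$ comparisons, and there are $O(\log d)$ levels.

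For matroid bases, the greedy characterization shows that the weak ordering of the cost coordinates determines the optimal face. This is a $(1,d^2)$-procedure. Theorem 6.2 gives both upper bounds.

The simplex is the base polytope of a rank-one matroid and the path polytope of $d$ parallel arcs. The second case of Proposition 5.2 and Lemma 3.2 give the lower bound. ∎

## D Proof for Network Flow

A *min-max circuit* has a root with value $y_0=0$ and an ordered list of gates. Each gate $g$ has one or more inputs $(h,o)$, where $h$ is an earlier node and $o$ is a real offset. Its value $y_g$ is either the minimum or the maximum of the numbers $y_h+o$.

Give each gate a positive weight exceeding the total weight of all gates that depend on it, directly or indirectly. Build a network as follows.

- A minimum gate $g$ has demand equal to its weight. Each input $(h,o)$ gives an arc $h\to g$ of cost $o$.
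- A maximum gate $g$ has supply equal to its weight. Each input $(h,o)$ gives an arc $g\to h$ of cost $-o$.
- The root balances supply and demand.

The feasible flows do not depend on the offsets.

**Lemma D.1 (Flows evaluate circuits).** The network is acyclic and has a feasible flow. Every optimal flow vanishes on the inputs that do not attain their gate's value.

*Proof.* At the latest node of any undirected cycle, both cycle arcs are inputs of that node. They both enter it or both leave it, so the cycle is not directed.

Use the values $y$ as node potentials. An input of a minimum gate has reduced cost $o+y_h-y_g\ge0$. An input of a maximum gate has reduced cost $y_g-y_h-o\ge0$. In both cases the reduced cost is zero exactly when the input attains $y_g$.

Choose one attaining input for each gate. These arcs form a spanning tree rooted at $0$. The subtree below $g$ contains only $g$ and gates that depend on it, so its net demand has the same sign as that of $g$. The unique balanced flow on the tree is therefore positive along every chosen arc.

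This feasible flow has total reduced cost zero. Total cost and total reduced cost differ by a constant on feasible flows, so every optimal flow also has total reduced cost zero. ∎

*Proof of Theorem 7.1.* Put $k=\lfloor d/13\rfloor$ and $M=2^{b+1}$. We shatter the $(p-2)kb$ features

$$(e_l,j,i),\qquad l\in[p-2],\quad j\in[k],\quad i\in[b].$$

**Encoding.** Given signs $\varsigma_1,\dots,\varsigma_b\in\{\pm1\}$, set $\Delta_b=\varsigma_b$ and $\Delta_s=\varsigma_s(2^{b-s}+\Delta_{s+1})$ for $s<b$. Backward induction gives

$$1\le|\Delta_s|\le2^{b-s+1}-1,\qquad\operatorname{sign}\Delta_s=\varsigma_s,\qquad\Delta_{s+1}=|\Delta_s|-2^{b-s}.$$

For each $(l,j)$, let $\theta_{l,j}$ be the resulting $\Delta_1$ when $\varsigma_i=1-2\sigma_{l,j,i}$.

**Selection.** If $|z_1|,\dots,|z_r|\le M$ and $j\in[r]$, then

$$z_j=\min_{h\in[r]}\max\{z_h+3M(j-h),\ z_h-3M(j-h)\}.$$

This selector uses $r+1$ gates and $3r$ arcs.

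**The circuit.** First select $\alpha_1=\theta_{l,j}$ from $\theta_{l,1},\dots,\theta_{l,k}$, which enter as offsets from the root. Let $\beta_1=0$ be the root. For $s<b$, compute

$$\alpha_{s+1}=\max\{\alpha_s,\beta_s\}-2^{b-s},\qquad\beta_{s+1}=\min\{\alpha_s,\beta_s\}.$$

Then $\alpha_s-\beta_s=\Delta_s$ and $|\alpha_s|,|\beta_s|\le M$. Two more selectors return $\alpha_i$ and $\beta_i$, and a final gate takes their minimum. Every offset is linear in $(e_l,j,i)$, because the first $p-2$ features sum to one. The circuit has $3k+10b-2\le d$ arcs. Pad it with arcs to new nodes of zero demand.

**Weights.** Give weight $2^{4b+2}$ to the $k$ maximum gates of the first selector, none of which depends on another. Give the other $4b+2$ gates weights $2^{4b+1},\dots,2,1$ in order of evaluation. The weight condition holds, and the total supply is at most $(k+1)2^{4b+2}\le16^bd$.

The final gate has demand $1$ and exactly two incident arcs. The flow on its input from the $\alpha$-selector thus always lies in $[0,1]$. By Lemma D.1, in every optimal flow it equals $1$ when $\Delta_i<0$ and $0$ when $\Delta_i>0$. It therefore equals $\sigma_{l,j,i}$, and Lemma 3.2 gives the lower bound.

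A vertex of an uncapacitated flow polytope is determined by its support, so there are at most $2^d$ vertices. With capacities there are at most $3^d$. Theorem 6.2 with $T=1$ gives the upper bound $O(pd^2/\varepsilon^2)$, which $b=k$ matches. ∎

## E Proof for Knapsack

Write $\nu_r(z)=(1,z,\dots,z^{r-1})^\top$.

**Lemma E.1 (Triangular cancellation).** For every $r\ge1$ there are integers $q,L\ge1$, numbers $\rho_1,\dots,\rho_L\in[r]$ and matrices $A_k\in\mathbb Z^{\rho_k\times r}$ with $\sum_k\rho_k\ge qr^2/4$ and the following property. For all distinct $\zeta_1,\dots,\zeta_L>2r$, there are $U_k\in\mathbb R^{r\times q}$ and $x_k\in\mathbb R^q$ such that

$$A_kU_{k'}x_k=0\quad(k'<k),\qquad A_kU_kx_k=\nu_{\rho_k}(\zeta_k).\tag{1}$$

*Proof.* For $r=1$, take $q=L=\rho_1=A_1=U_1=x_1=1$.

Suppose a system for $r-1$ is given, and mark its objects with bars. Set $q=2r\bar q$. Split the columns of each $U$ and the coordinates of each $x$ into blocks of size $\bar q$, indexed by $a\in[2r]$. We list the terms in two groups and assign the prescribed nodes $\zeta$ to them in order.

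**First group.** These terms are indexed by $(h,j)\in[\bar q]\times[r]$ and have $A=I_r$ and $\rho=r$. For fixed $h$, consider the $2r$ functions

$$a\mapsto a^i\quad(0\le i<r),\qquad a\mapsto\frac1{a-\zeta_{h,j}}\quad(j\in[r]).$$

They are linearly independent on $[2r]$. Indeed, clearing denominators in a vanishing combination gives a polynomial of degree less than $2r$ with $2r$ roots. The combination is then the zero rational function, so all its coefficients vanish. Hence there are numbers $\gamma^{h,j}_a$ with

$$\sum_a\gamma^{h,j}_aa^i=0\quad(0\le i<r),\qquad\sum_a\frac{\gamma^{h,j}_a}{a-\zeta_{h,j'}}=\mathbf 1\{j=j'\}.$$

Let block $a$ of $U_{h,j}$ be $\gamma_a^{h,j}\nu_r(a)e_h^\top$, and let block $a$ of $x_{h,j}$ be $e_h/(a-\zeta_{h,j})$. Each entry of $(\nu_r(a)-\nu_r(\zeta))/(a-\zeta)$ is a polynomial in $a$ of degree less than $r$. Therefore

$$U_{h,j}x_{h',j'}=\mathbf 1\{h=h'\}\sum_a\frac{\gamma_a^{h,j}\nu_r(a)}{a-\zeta_{h,j'}}=\mathbf 1\{(h,j)=(h',j')\}\,\nu_r(\zeta_{h,j}).$$

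This proves (1) within the first group.

**Second group.** Define $T_a\in\mathbb Z^{(r-1)\times r}$ by $(T_ay)_i=y_{i+1}-ay_i$. It has a right inverse $T_a^+$, and $T_a\nu_r(a)=0$.

For each $a$, append a copy of the old system, using the nodes assigned to that copy. Its $k$th term has $A=\bar A_kT_a$. Its $U$ and $x$ are supported on block $a$, where they equal $T_a^+\bar U_k$ and $\bar x_k$.

Within a copy, (1) is inherited. Terms in different copies have disjoint blocks. Finally, a matrix $U$ from the first group maps any vector supported on block $a$ to a multiple of $\nu_r(a)$, which $T_a$ annihilates. Thus (1) holds for all required pairs.

The matrices $A$ do not depend on the nodes, and

$$\sum_k\rho_k\ge\bar qr^2+2r\cdot\frac{\bar q(r-1)^2}{4}=\frac{q(r^2+1)}4.\qquad∎$$

*Proof of Theorem 7.2.* Fix $r\ge2$ with $\log_r4<\min\{\eta,1\}$, and take $q,L,A_k$ from Lemma E.1. Pad each $A_k$ with zero rows to make it $r\times r$. Constants in Steps 1–3 may depend on $r$.

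**Step 1: tensor powers.** For $t\ge1$, put $D=r^t$ and $Q=q^t$. Define $Z_1=L+2r$ and $Z_{s+1}=(2Z_s)^r$, so that $\log Z_{s+1}=O(r^s)$. In factor $s$, apply the lemma with nodes $Z_s+1,\dots,Z_s+L$.

For $\mathbf k=(k_1,\dots,k_t)\in[L]^t$, let $A_{\mathbf k},U_{\mathbf k},x_{\mathbf k}$ be the tensor products of the corresponding objects. Let $|\mathbf k|$ be the position of $\mathbf k$ in lexicographic order. If $|\mathbf k'|<|\mathbf k|$, then $k'_s<k_s$ for some $s$, and (1) gives

$$A_{\mathbf k}U_{\mathbf k'}x_{\mathbf k}=0.\tag{2}$$

Let $g_{\mathbf k}=A_{\mathbf k}U_{\mathbf k}x_{\mathbf k}\in\mathbb Z_{\ge0}^D$, with support $I_{\mathbf k}$. Then

$$\sum_{\mathbf k}\#I_{\mathbf k}=\Big(\sum_k\rho_k\Big)^t\ge QD^{2-\log_r4}.\tag{3}$$

The nonzero entries of $g_{\mathbf k}$ have distinct subset sums, all less than $Z_{t+1}$. To see this, suppose the subset sums for the first $s-1$ factors are distinct integers in $[0,Z_s)$. This holds for $s=1$, where they are $0$ and $1$. Adding factor $s$ makes these sums the digits of a number in base $Z_s+k_s$, with at most $r$ digits. Such a representation is unique, and its value is less than $(2Z_s)^r$.

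**Step 2: a Boolean circuit.** Encode each pair $(\mathbf k,i)\in[L]^t\times[D]$ by concatenating the binary codes of its entries. This gives an integer address $\alpha(\mathbf k,i)$ with $O(t)$ bits.

Build a circuit whose inputs are an integer $\alpha'$ of that length and a vector $y\in\{0,1\}^D$. It always computes $\alpha'^2$. When $\alpha'=\alpha(\mathbf k,i)$, it also computes

$$A_{\mathbf k}^\top y,\qquad(g_{\mathbf k}^\top y)^2,\qquad y_i.$$

Integers are written in two's complement, so each is a fixed linear function of the wire values.

Multiplication of $m$-bit integers has circuits of size $m\operatorname{polylog}m$ (Schönhage and Strassen, 1971). Our circuit therefore needs only $D\operatorname{polylog}D$ NAND gates:

- Compute $A_{\mathbf k}^\top y$ one tensor factor at a time. This takes $O(tD)$ arithmetic operations on $O(t)$-bit integers.
- Compute $g_{\mathbf k}^\top y$ by contracting the factors in order. Stage $s$ evaluates $r^{t-s}$ polynomials of degree less than $r$ on $O(r^s)$-bit integers.
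- The two squarings and the selection of $y_i$ fit within the same bound.

**Step 3: a knapsack.** Introduce one 0/1 variable for each input and each gate output, and one 0/1 slack variable for each gate. A gate with inputs $a,a'$ and output $c$ is correct exactly when $a+a'+2c+s=3$ for some slack value $s$.

Each left side lies in $\{0,\dots,5\}$. Multiplying the equations by distinct powers of $6$ and adding them therefore gives one equivalent equation $v^\top w=\beta$, with nonnegative integer coefficients. Let $S$ be the knapsack polytope for $v^\top w\le\beta$. Its 0/1 points that meet the capacity are exactly the correct circuit evaluations.

**Step 4: shattering.** Split the first $p-2$ features into $\lfloor(p-2)/Q\rfloor$ blocks of length $Q$, leaving any remainder zero. For each block $l$, each $\mathbf k$ and each $i\in I_{\mathbf k}$, define a feature vector as follows. Block $l$ equals $\lambda^{-|\mathbf k|}x_{\mathbf k}$, the other blocks vanish, and the last two entries are $\alpha=\alpha(\mathbf k,i)$ and $1$. The small number $\lambda>0$ is chosen below.

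Given labels $\sigma_{l,\mathbf k,i}$, put

$$\theta_{l,\mathbf k}=\sum_{i\in I_{\mathbf k}}\sigma_{l,\mathbf k,i}\,(g_{\mathbf k})_i,\qquad\Theta_l=\sum_{\mathbf k}\lambda^{|\mathbf k|}\theta_{l,\mathbf k}U_{\mathbf k}.$$

Let $H\in\mathbb R^D$ be the sum over $l$ of $\Theta_l$ applied to feature block $l$. At the feature vector indexed by $(l,\mathbf k,i)$, equation (2) removes every negative power of $\lambda$ from $A_{\mathbf k}H$. Hence

$$A_{\mathbf k}H=\theta_{l,\mathbf k}\,g_{\mathbf k}+O(\lambda).\tag{4}$$

Let $F(w)$ and $G(w)$ be the linear functions of $w$ that read the circuit outputs for $A_{\mathbf k}^\top y$ and $(g_{\mathbf k}^\top y)^2$. Let $a_1(w)$ and $a_2(w)$ read $\alpha'$ and $\alpha'^2$. Use the objective

$$G(w)-2H^\top F(w)+M\big(a_2(w)-2\alpha\,a_1(w)\big)-M'v^\top w.$$

It is linear in $w$, with coefficients linear in the features, so it equals $(Bx)^\top w$ for some $B$.

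There are finitely many labelings, feature indices and 0/1 points. We can therefore choose, uniformly, first $\lambda$ small, then $M$ large, then $M'$ large. The last term forces every optimal 0/1 point to be a correct evaluation. The term with $M$ then equals $M((\alpha'-\alpha)^2-\alpha^2)$ and forces $\alpha'=\alpha$. By (4), the first two terms become

$$\big(g_{\mathbf k}^\top y-\theta_{l,\mathbf k}\big)^2-\theta_{l,\mathbf k}^2,$$

up to an error of absolute value less than $1/2$. The square is an integer and can be made zero, so it is zero at every optimal 0/1 point. Distinctness of subset sums gives $y_i=\sigma_{l,\mathbf k,i}$. By convexity this holds on the whole optimal face. Thus $S$ shatters these features along the coordinate of the output wire $y_i$.

**Step 5: counting.** For $p\ge4Q$, equation (3) shows that at least $\frac p4D^{2-\log_r4}$ points are shattered.

Given a large $d$, take the largest $t$ for which the construction has at most $d$ variables, and pad with items heavier than the capacity. Then $d/\operatorname{polylog}d\le D\le d$. Hence $D^{2-\log_r4}\ge d^{2-\eta}$ for large $d$, and $4Q\le d^\kappa$ with $\kappa=1+\log_rq$. Lemma 3.2 completes the proof. ∎
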